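# Sharp Oversampling Bounds for Experimental Design on Gaussian Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much can be gained by designing linear experiments when the candidates are Gaussian. It shows that any choice of $k$ experiments from a pool of $n\gg k$ can be simulated, in the sense of Le Cam, by $(2+o(1))k\log(n/k)$ random experiments, and any adaptive choice by $(2+o(1))k\log n$. The constant $2$ is optimal. The simulation does not depend on the unknown parameter, so the comparison holds for every prior, bounded loss, dimension, and signal-to-noise ratio (SNR). It also applies to A-, D-, and E-optimality. The main tool is an exact sampler that produces a vector of arbitrary density as a normalized combination of independent Gaussian vectors, using about two vectors per nat of relative entropy. A separate argument shows that, on centered Gaussian pools, greedy A-optimal design approaches the optimum at every SNR after a polylogarithmic increase in budget.

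## 1 Introduction

Experimental design aims to obtain from a few well-chosen measurements what would otherwise take many. Since optimal designs are hard to compute, they are often replaced by greedy ones. Chamon and Ribeiro [1] justified this practice at low SNR by showing that the mean-square error (MSE) is then approximately supermodular, so that the argument of [2] applies. Their guarantee and the related ones in [3–5] deteriorate as the SNR grows.

For high SNR, [1] offers an informal explanation, supported by simulations on Gaussian pools: the choice of design matters little there. It closes by asking whether random observation matrices can be exploited and what happens when the parameter is sparse with unknown support. This paper addresses both questions by measuring the value of a design in units of random experiments. For a pool of $n$ Gaussian candidates, the main results are:

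1. Any design of size $k$ can be simulated by $m$ random experiments with $\sqrt m=\sqrt{2\log\binom nk}+O(\sqrt k)$. For adaptive designs, $\binom nk$ is replaced by $n^k$ (Theorem 2).

2. Consequently, $(2+o(1))k\log(n/k)$ random experiments match the best design of size $k$ under any monotone criterion (Corollary 1). The constant $2$ cannot be lowered (Proposition 1).

3. For centered univariate experiments and $\ell\ge Ck\log^2(en/k)$, the greedy A-optimal design of size $\ell$ is $(1-e^{-\alpha\ell/k})$-optimal with $\alpha=c/\log^3(en/k)$ (Theorem 3).

None of these bounds involves the SNR, the dimension, or a condition number. The example showing sharpness has a scalar parameter. Hence, to first order, no high-dimensional structure makes static design more valuable than it is in dimension one.

**Notation.** Calligraphic letters denote sets, $\#\mathcal D$ is the cardinality of $\mathcal D$, and $\preceq$ is the positive semidefinite (PSD) order. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\Phi$ for the standard normal distribution function, $x_+=\max(x,0)$, and $\log_+x=(\log x)_+$. Logarithms are natural, and $c,C>0$ are universal constants.

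## 2 Experimental design on Gaussian pools

Experiment $e$ in the pool $\mathcal E=\{1,\dots,n\}$ has outcome

$$y_e=A_e\theta+v_e, \tag{1}$$

where $\theta\in\mathbb R^p$ is unknown. The noises $v_e\sim N(0,R)$ are independent of each other and of everything else, and $R\succeq0$ may vanish. The pool is *Gaussian* if the $q\times p$ matrices $A_e$ are i.i.d. and each has jointly Gaussian entries, with arbitrary mean and covariance. We then write $A_e=A(g_e)$, where $A(\cdot)$ is an injective affine map and $g_e\sim\gamma$. A *random experiment* is an independent copy of $(A_e,y_e)$.

Suppose $R\succ0$ and $\theta$ has prior covariance $R_\theta\succ0$. The best affine estimator of $H\theta$ from a design $\mathcal D\subseteq\mathcal E$ has error covariance [1]

$$K(\mathcal D)=H\left[R_\theta^{-1}+M(\mathcal D)\right]^{-1}H^T,\qquad M(\mathcal D)=\sum_{e\in\mathcal D}A_e^TR^{-1}A_e. \tag{2}$$

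The A-, E-, and D-criteria are the trace, largest eigenvalue, and log-determinant of $K(\mathcal D)$. Each is a *monotone criterion*, i.e., a Borel function of $M(\mathcal D)$ that is nonincreasing in the PSD order.

For sparse parameters, (2) is inadequate because nonlinear estimation and adaptive selection can both help. We therefore allow more general designs and compare them without fixing a criterion.

**Definition 1 (Policy).** A policy sees $A_1,\dots,A_n$ and runs $k$ distinct experiments in batches of fixed sizes $k_1+\dots+k_b=k$. Each batch is a measurable function of the pool, a random seed, and the outcomes of earlier batches. Its *transcript* consists of the pool, the seed, and the $k$ outcomes. Its *selection entropy* is

$$\kappa=\log\frac{n!}{(n-k)!\,k_1!\cdots k_b!}. \tag{3}$$

A static design has $b=1$ and $\kappa=\log\binom nk$. In general, $\kappa\le\min\{k\log n,\ k\log(ebn/k)\}$.

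**Definition 2 (Simulation).** A policy is *$\delta$-simulated* by $m$ random experiments if a randomized map, not depending on $\theta$, turns those experiments into either a transcript or a failure symbol with the following properties. For every $\theta$, failure has probability at most $\delta$, and each measurable set of transcripts is output with probability no greater than under the policy.

This implies that the Le Cam deficiency [6] is at most $\delta$. Indeed, any decision rule can be applied to the simulated transcript. For any loss with values in $[0,1]$, its risk then increases by at most $\delta$ at every $\theta$. The same holds for Bayes and minimax risks.

**Remark 1.** Priors, losses, and the matrix $H$ are fixed before the pool is drawn. In contrast to [1], experiments are selected without replacement. The simulation results cover up to $r$ repetitions if $r$ replicates are treated as one experiment, in which case the random experiments are replicated too.

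## 3 Gaussian synthesis

Waiting for a random experiment to resemble the best of $n$ candidates takes about $n$ draws. Linearity offers a faster route. Let

$$\mathcal W_m=\Big\{w\in\mathbb R^m:\ \sum_iw_i=\sum_iw_i^2=1\Big\}.$$

If $w\in\mathcal W_m$ is chosen by looking at the matrices but not the outcomes, then

$$\sum_iw_iy_i=A\Big(\sum_iw_ig_i\Big)\theta+\sum_iw_iv_i, \tag{4}$$

and the last term is $N(0,R)$ conditionally on the matrices and on $w$. Thus (4) is a valid experiment with the original noise law. The question is which laws $\sum_iw_ig_i$ can be given.

We start with a variant of Neeman's inequality [7] that allows correlations of either sign.

**Lemma 1.** *Let $x_1,\dots,x_J\sim\gamma$ be jointly Gaussian with $\mathbb E\,x_ix_j^T=Q_{ij}I$. Let $Z\sim N(0,Q')$, where $Q'_{ii}=1$ and $Q'_{ij}\ge|Q_{ij}|$. For every Borel set $\mathcal B$ with $\gamma(\mathcal B)\le\Phi(t)$,*

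$$\Pr[x_i\in\mathcal B\text{ for all }i]\le\Pr\big[\max_iZ_i\le t\big].$$

*Proof.* See Appendix A. ∎

The inequality $|\rho|\le(1+\rho^2)/2$ lets us compare the combinations in (4) with the quadratic form of a Gaussian matrix. This comparison preserves the leading constant.

**Lemma 2.** *For each $m\ge1$ there is a finite set $\mathcal N_m\subseteq\mathcal W_m$ with the following property. If $g_1,\dots,g_m\sim\gamma$ are independent and $\gamma(\mathcal B)\ge e^{-t^2/2}$ with $t\ge0$, then*

$$\Pr\Big[\sum_iw_ig_i\notin\mathcal B\text{ for all }w\in\mathcal N_m\Big]\le\exp\Big[-\tfrac12(\sqrt m-3-t)_+^2\Big]. \tag{5}$$

*Proof.* See Appendix A. ∎

A simulation must reproduce a prescribed law, which is more than reaching a prescribed set. It must also leave the unread experiments fresh for later use. The next result provides both properties.

**Theorem 1.** *Let $\nu$ be a probability measure with density $f$ relative to $\gamma$, and let $g_1,g_2,\dots\sim\gamma$ be independent. There is a randomized procedure that reads the $g_i$ in order, stops at an almost surely finite time $T$, and returns $w\in\mathcal W_T$ such that $x=\sum_{i\le T}w_ig_i$ has law exactly $\nu$. Moreover, for all $s\ge0$,*

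$$\Pr\Big[\sqrt T>\sqrt{2\log_+f(x)}+4+2s\Big]\le3e^{-s^2/2}. \tag{6}$$

*Proof.* See Appendix A. ∎

If $\nu$ has relative entropy $D$ with respect to $\gamma$, then $\mathbb E\log_+f(x)\le D+1$, so (6) gives $\mathbb ET\le2D+O(\sqrt D+1)$. By comparison, returning one of the $g_i$ can require a number of draws exponential in $D$. Theorem 1 assumes no regularity of $f$ and does not depend on $d$.

## 4 Near-optimality of random and greedy designs

Given its past, a policy draws its next experiment from some conditional law. The product of the conditional densities is at most $e^\kappa$, so applying Theorem 1 at each step costs about $2\kappa$ experiments in total.

**Theorem 2.** *On a Gaussian pool, every policy with $k$ experiments and selection entropy $\kappa$ is $\delta$-simulated by $m$ random experiments whenever $0<\delta<1$ and*

$$\sqrt m\ \ge\ \sqrt{2\kappa}+13\sqrt k+6\sqrt{\log(1/\delta)}. \tag{7}$$

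*The simulation depends on neither $\theta$ nor $R$.*

*Proof.* See Appendix A. ∎

For the criteria based on (2), the comparison can be made within a single pool, and the simulation never has to be run.

**Corollary 1.** *Let $R\succ0$ and let $\Psi$ be a monotone criterion. Suppose $m\le n$ and*

$$\sqrt m\ge\sqrt{2\log\tbinom nk}+13\sqrt k+8\sqrt{\log(1/\delta)}.$$

*With probability at least $1-2\delta$ over the Gaussian pool,*

$$\Psi\big(M(\{1,\dots,m\})\big)\le\min_{\#\mathcal D=k}\Psi\big(M(\mathcal D)\big). \tag{8}$$

*Proof.* See Appendix A. ∎

There is no additive or multiplicative loss in (8), even for E-optimality. As $n/k\to\infty$, both results allow $m=(2+o(1))k\log(n/k)$ for static designs, with $\delta\to0$. This is the best possible.

**Proposition 1.** *Let $p=q=H=1$, $A_e\sim N(0,1)$, and $R=\sigma^2>0$. Fix $\epsilon\in(0,2)$, let $n/k\to\infty$, and suppose $m\le(2-\epsilon)k\log(n/k)$. With probability tending to one, the best design of size $k$ has strictly smaller MSE than $m$ random experiments. It cannot be $\delta$-simulated by them with $\delta\to0$.*

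*Proof.* See Appendix A. ∎

Theorem 2 is therefore sharp for policies with $(n/k)^{o(1)}$ batches. In particular, it is sharp for fully adaptive policies when $k=n^{o(1)}$.

We now turn to greedy design. Let $V(\mathcal D)=\operatorname{Tr}K(\mathcal D)$ and $V^\star=\min_{\#\mathcal D\le k}V(\mathcal D)$. Starting from $\mathcal G_0=\emptyset$, obtain $\mathcal G_{h+1}$ by adding to $\mathcal G_h$ an unused experiment that minimizes $V$. Corollary 1 does not cover this rule, since greedy search may avoid experiments whose benefit appears only later. On a Gaussian pool, the cost of doing so is limited.

**Theorem 3.** *Consider a centered Gaussian pool with $q=1$ and arbitrary covariance, $H$, $R_\theta\succ0$, and $R=\sigma^2>0$. Let $L=\log(en/k)$ and $CkL^2\le\ell\le n$. With probability at least $1-e^{-kL}$,*

$$V(\mathcal G_\ell)-V^\star\le\exp\Big(-\frac{c\,\ell}{kL^3}\Big)\min\big\{V(\emptyset)-V^\star,\ n^2V^\star\big\}. \tag{9}$$

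*Proof.* See Appendix A. ∎

The first term in the minimum gives the certificate of [1, Theorem 1] with $\alpha=c/L^3$, at every SNR. The second controls the MSE itself: $O(kL^3\log(n/\epsilon))$ greedy steps give $V\le(1+\epsilon)V^\star$. The theorem requires a budget larger than $k$. It does not assert that $V$ is $\alpha$-supermodular or that greedy designs outperform random ones.

## 5 Examples

**Sparse parameters.** Consider any recovery task, such as finding the support of a sparse vector or estimating a low-rank matrix to a given accuracy. Suppose success probability $1/2$ requires at least $m_0$ random experiments. By Theorem 2 with $\delta=1/6$, an adaptive policy with success probability $2/3$ needs

$$k\ge\frac{m_0}{(\sqrt{2\log n}+22)^2}.$$

Information-theoretic lower bounds for Gaussian compressive sensing thus transfer directly to pool-based active learning.

**Learning curves.** Suppose a bounded loss has optimal risk $\Omega(m^{-\beta})$ under random sampling. Taking $\delta=e^{-k}$ shows that every policy has risk at least $\Omega((k\log n)^{-\beta})-e^{-k}$. Selection from a pool of size $\exp(k^{o(1)})$ therefore cannot improve the exponent $\beta$.

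**Other pools.** For a finite Gaussian mixture, stack one draw from each component into a single experiment and let the seed determine which component the policy uses. Theorem 2 then gives a simulation from $m$ random experiments per component. Some assumption on the pool is nevertheless needed. Take an orthonormal Fourier basis of $\mathbb R^n$, an isotropic Gaussian prior, and one Fourier coefficient as the target. A single designed experiment observes the target, whereas $m$ random ones contain information about it with probability at most $m/n$.

## 6 Related work

**Optimal experimental design.** The greedy guarantees in [1, 3, 4] bound the reduction in MSE through SNR-dependent relaxations of supermodularity. Mussmann [5] bounds the ratio of the greedy and optimal MSE by a linear function of the largest initial leverage score, a measure of SNR. He also shows that this dependence is necessary in the worst case at equal budgets. Theorem 3 removes it for Gaussian pools at a polylogarithmic cost in budget. Rounding and exchange methods [9–12] apply to arbitrary pools, but their $(1+\epsilon)$ guarantees need $k$ to exceed the dimension or an effective dimension.

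**Limits of data selection.** Arias-Castro, Candès, and Davenport [13] limit the benefit of adaptivity for sparse estimation. Kolossov, Montanari, and Tandon [14] derive asymptotic errors of selection rules for empirical risk minimization, including with Gaussian covariates. Sorscher et al. [15] show that pruning can improve power-law scaling for the perceptron, whose outcomes are not linear. These works treat particular estimation problems, whereas Theorem 2 compares the experiments themselves. Sabato and Hess [16] emulate pool-based algorithms from a stream, but their emulator still chooses which samples to label.

**Gaussian inequalities and sampling.** Lemma 1 with $Q=Q'$ is due to Neeman [7] and extends a theorem of Borell [17]. Our proof adapts Neeman's interpolation, written with stochastic calculus as in Eldan [18]. Klartag and Regev [19] study how random subspaces sample small sets. The acceptance rule in Theorem 1 is the greedy rejection sampler of Harsha et al. [8], applied here to dependent proposals. The cost of rejection sampling with independent proposals is studied in [20]. Song [21] represents random vectors as sums of possibly dependent Gaussian vectors, whereas here the vectors are independent and the weights are chosen.

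## 7 Conclusions

On a Gaussian pool, a statically designed linear experiment is worth at most $(2+o(1))\log(n/k)$ random ones, and some problems attain this value. The bound holds at every SNR and for every prior, and it extends to adaptive designs with $\log n$ in place of $\log(n/k)$. Greedy A-optimal design also has an SNR-free guarantee on centered pools. Three questions remain open. Does $\log(n/k)$ suffice for all adaptive policies? Can the simulation, for which we give no running-time bound, be made efficient? What is the smallest power of $L$ for which (9) holds?

## References

[1] L. F. O. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. *NeurIPS*, 2017.

[2] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Math. Program.*, 1978.

[3] A. Bian, J. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

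[4] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity. *ICML*, 2019.

[5] S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

[6] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.

[7] J. Neeman. A multidimensional version of noise stability. *Electron. Commun. Probab.*, 2014.

[8] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

[9] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design. arXiv:1711.05174.

[10] A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. arXiv:1802.08318.

[11] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

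[12] M. Dereziński, F. Liang, and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. arXiv:1906.04133.

[13] E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

[14] G. Kolossov, A. Montanari, and P. Tandon. Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

[15] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, and A. Morcos. Beyond neural scaling laws. *NeurIPS*, 2022.

[16] S. Sabato and T. Hess. Interactive algorithms: from pool to stream. *COLT*, 2016.

[17] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.

[18] R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 2015.

[19] B. Klartag and O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640.

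[20] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

[21] A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342.

[22] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 2002.

[23] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

[24] R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 1999.

## A Proofs

### Proof of Lemma 1

By outer regularity of $\gamma$ and right-continuity in $t$, we may take $\mathcal B$ open. We may also take $Q'\succ0$. Indeed, replacing $Q,Q'$ by $(1-\eta)Q+\eta I$ and $(1-\eta)Q'+\eta I$ preserves the hypotheses, and the portmanteau theorem lets $\eta\downarrow0$.

Let $F(z)=\Pr[Z_i\le z_i\text{ for all }i]$, and denote its partial derivatives by subscripts. Then $F_{ij}\ge0$ for $i\ne j$, and

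$$F_i(z)=\Phi'(z_i)\Pr\big[Z_j-Q'_{ij}Z_i\le z_j-Q'_{ij}z_i\text{ for all }j\ne i\big].$$

The second factor is constant as $z$ moves along the $i$-th column of $Q'$. Differentiating in that direction gives

$$F_{ii}+z_iF_i=-\sum_{j\ne i}Q'_{ij}F_{ij}. \tag{10}$$

Write $x_i=x_i(1)$, where the $x_i(s)$ are standard Brownian motions with cross-covariances $sQ_{ij}I$. For $0<\epsilon<1/2$, put $\varphi=\epsilon+(1-2\epsilon)\mathbf 1_{\mathcal B}$ and

$$z_i(s)=\Phi^{-1}\big(\mathbb E[\varphi(x_i(1))\mid x_i(s)]\big).$$

For $s<1$, this is a smooth function of $(s,x_i(s))$. Denote its spatial gradient by $b_i$. Since $\Phi(z_i)$ is a martingale, Itô's formula gives $dz_i=b_i^Tdx_i+\frac12z_i\|b_i\|^2ds$. By (10), the drift of $F(z(s))$ is

$$-\frac12\sum_{i<j}F_{ij}\Big[Q'_{ij}\big(\|b_i\|^2+\|b_j\|^2\big)-2Q_{ij}b_i^Tb_j\Big]\le0.$$

As $F$ is bounded and $z(s)\to z(1)$ almost surely, $\mathbb EF(z(1))\le F(z(0))$. If all $x_i\in\mathcal B$, then every $z_i(1)$ equals $\Phi^{-1}(1-\epsilon)$, so $F(z(1))\ge1-J\epsilon$. Letting $\epsilon\downarrow0$ proves the claim. ∎

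### Proof of Lemma 2

Let $\zeta$ and the entries of $\Gamma\in\mathbb R^{m\times m}$ be independent standard normals. For $w\in\mathcal W_m$, set $Z_w=(\zeta+w^T\Gamma w)/\sqrt2$. Then

$$\mathbb EZ_wZ_{w'}=\tfrac12\big[1+(w^Tw')^2\big]\ge|w^Tw'|.$$

We claim that some finite $\mathcal N_m$ satisfies $\mathbb E\max_{\mathcal N_m}Z_w\ge\sqrt m-3$. For $m\le9$, a single point suffices.

For $m\ge10$, write $w=\mathbf 1/m+\sqrt{1-1/m}\,u$, with $u$ a unit vector orthogonal to $\mathbf 1$. Let $S$ be the compression of $(\Gamma+\Gamma^T)/2$ to $\mathbf 1^\perp$, and choose $u$ as a top eigenvector of $S$. The remaining terms of $Z_w$ have mean zero given $S$, so

$$\mathbb E\sup_wZ_w\ge(1-1/m)\,\mathbb E\lambda_{\max}(S)/\sqrt2.$$

The spectrum of $S$ has the law of that of a symmetric tridiagonal matrix with centered diagonal and off-diagonal entries $\chi_{m-1-i}/\sqrt2$, $i=1,\dots,m-2$ [22]. Test this matrix on the top eigenvector of the path on the first $j=\lfloor\sqrt m\rfloor$ coordinates. Using $\mathbb E\chi_r\ge\sqrt{r-1}$ gives

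$$\mathbb E\sup_wZ_w\ge\Big(1-\frac1m\Big)\sqrt{m-1-j}\,\cos\frac\pi{j+1}\ge(\sqrt m-1)\Big(1-\frac6m\Big)>\sqrt m-3.$$

A sufficiently fine finite subset proves the claim.

The complement of $\mathcal B$ has measure at most $1-e^{-t^2/2}\le\Phi(t)$. Lemma 1 therefore bounds the left side of (5) by $\Pr[\max_{\mathcal N_m}Z_w\le t]$. This maximum is a $1$-Lipschitz function of $(\zeta,\Gamma)$, so Gaussian concentration yields (5). ∎

### Proof of Theorem 1

*The procedure.* List the elements of $\mathcal N_1$, then those of $\mathcal N_2$, and so on. Let $x_1,x_2,\dots$ be the corresponding combinations of the $g_i$. These proposals are dependent, but each has law $\gamma$.

Starting from $r_0=f$, define recursively

$$p_i(u)=\Pr[\text{no proposal before }i\text{ is accepted}\mid x_i=u],\qquad r_i=(r_{i-1}-p_i)_+.$$

If proposal $i$ is reached, accept it with probability $\min\{1,r_{i-1}(x_i)/p_i(x_i)\}$, read as $1$ when $p_i(x_i)=0$. Return the first accepted proposal $x$, and set $T=m$ if it came from $\mathcal N_m$. Only $g_1,\dots,g_T$ have been read at that point.

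The output at proposal $i$ has subprobability density $\min(p_i,r_{i-1})=r_{i-1}-r_i$. Let $r^{(m)}$ be the residual after all proposals from $\mathcal N_m$, with $r^{(0)}=f$. Define the deterministic quantities

$$\mathcal B_m=\{r^{(m)}>0\},\qquad t_m=\sqrt{2\log(1/\gamma(\mathcal B_m))}\in[0,\infty].$$

The sets $\mathcal B_m$ decrease, and $x\in\mathcal B_{T-1}$ almost surely when $T<\infty$.

*Exactness.* If a proposal $x_i$ from $\mathcal N_m$ lies in $\mathcal B_m$, then $r_i(x_i)>0$, so it is accepted whenever it is reached. Lemma 2 thus gives the first of the bounds

$$\Pr[T>m]\le e^{-(\sqrt m-3-t_m)_+^2/2},\qquad\Pr[T>m]=\int r^{(m)}d\gamma\le\nu(\mathcal B_m). \tag{11}$$

If $t_m$ stays bounded, the first tends to zero. Otherwise $\gamma(\mathcal B_m)\to0$ and the second does. Hence $T<\infty$ almost surely, and the output densities sum to $f$.

*The tail bound.* We may assume $s\ge1$, since (6) is otherwise trivial. Let $m^\ast$ be the least $m$ with $\sqrt m\ge t_m+3+s$, or $\infty$ if there is none. By (11), $\Pr[T>m^\ast]\le e^{-s^2/2}$. On the event $T\le m^\ast$, we have $\sqrt{T-1}<t_{T-1}+3+s$. Therefore

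$$\sqrt T\le\rho(x)+4+s,\qquad\text{where }\rho(u)=\sup\big(\{0\}\cup\{t_m:u\in\mathcal B_m\}\big).$$

Because the sets $\mathcal B_m$ are nested, $\gamma(\rho>t)\le e^{-t^2/2}$ for all $t\ge0$. Wherever $\rho>\sqrt{2\log_+f}+s$, we have $\rho>s$ and $f\le e^{(\rho-s)^2/2}$. By stochastic domination,

$$\nu\big(\rho>\sqrt{2\log_+f}+s\big)\le\int_s^\infty e^{(t-s)^2/2}\,te^{-t^2/2}dt=(1+s^{-2})e^{-s^2/2}.$$

Adding the two failure probabilities proves (6). ∎

### Proof of Theorem 2

We first give a sequential version of Theorem 1.

**Lemma 3.** *For $j=1,\dots,k$, draw $x_j$ from a kernel $\nu_j(\cdot\mid h_{j-1})$ and let $y_j=A(x_j)\theta+v_j$. Here $h_j=(x_i,y_i)_{i\le j}$ and $v_j$ is fresh $N(0,R)$ noise. Suppose the law of $(x_{1:k},v_{1:k})$ is at most $e^\kappa\,\gamma^{\otimes k}\otimes N(0,R)^{\otimes k}$.*

*Then a procedure depending only on the kernels reads random experiments in order and outputs an exact copy of $h_k$, using combinations (4) over disjoint blocks. Under (7), it reads more than $m$ experiments with probability at most $\delta$.*

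*Proof.* By the chain rule for densities, almost surely each $\nu_j(\cdot\mid h_{j-1})$ has a density $f_j$ relative to $\gamma$, and

$$\sum_j\log f_j(x_j)\le\kappa. \tag{12}$$

At step $j$, apply Theorem 1 to $f_j$ and the unread experiments. This uses $T_j$ of them and produces $x_j$. Form $y_j$ by (4). The construction is measurable in the history, because each function $p_i$ in the sampler is a Gaussian integral of earlier acceptance probabilities.

The weights do not depend on the noises in the current block. The combined noise is therefore $N(0,R)$ and independent of $x_j$ and the past. Each block ends at a stopping time, so the unread experiments remain i.i.d. By induction, the output has the law of $h_k$.

To count the experiments, set

$$\xi_j=\Big(\sqrt{T_j}-\sqrt{2\log_+f_j(x_j)}-4\Big)_+,\qquad\eta_j=\log_+\frac1{f_j(x_j)}.$$

Conditionally on all earlier blocks, (6) gives $\mathbb Ee^{\xi_j^2/16}\le4$. Likewise, $\Pr[\eta_j>t]=\int_{f_j<e^{-t}}f_j\,d\gamma\le e^{-t}$ gives $\mathbb Ee^{\eta_j/2}\le2$. Iterating these bounds and applying Markov's inequality shows that, with probability at least $1-\delta$,

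$$\sum_j\xi_j^2\le16\big[k\log8+\log(1/\delta)\big],\qquad\sum_j\eta_j\le2\big[k\log4+\log(1/\delta)\big].$$

On this event, (12) and the triangle inequality in $\mathbb R^k$ yield

$$\Big(\sum_jT_j\Big)^{1/2}\le\Big(2\kappa+2\sum_j\eta_j\Big)^{1/2}+4\sqrt k+\|\xi\|\le\sqrt{2\kappa}+13\sqrt k+6\sqrt{\log(1/\delta)}.\qquad∎$$

Now consider a policy. Order each batch uniformly at random, and include these permutations in the seed. Let $\omega$ consist of the pool and the seed, and let $x_j=g_{e_j}$ represent the $j$-th selected experiment. Since no experiment is repeated, we may index the noises by time and take them independent of $\omega$.

The conditional law $\pi_j(\cdot\mid h_j)$ of $\omega$ can be defined without $\theta$ or $R$. Start with the law $\pi_0$ of $\omega$. Given $h_{j-1}$, the vector $x_j$ is a known function of $\omega$. Let $\nu_j$ be its law under $\pi_{j-1}$, and let $\pi_j$ be the corresponding disintegration given $x_j$. Further conditioning on $y_j$ changes nothing, because $y_j$ depends only on $x_j$ and fresh noise.

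Next, fix the noises. Given the pool, any ordered tuple of distinct indices is selected with probability at most $1/\prod_ik_i!$, because the order within each batch must match. The vectors of each fixed tuple have law $\gamma^{\otimes k}$. Summing over tuples gives

$$\Pr[x_{1:k}\in\mathcal B\mid v_{1:k}]\le e^\kappa\gamma^{\otimes k}(\mathcal B). \tag{13}$$

Lemma 3 therefore produces an exact copy of $h_k$. Drawing $\omega$ from $\pi_k(\cdot\mid h_k)$ completes an exact copy of the transcript. Declaring failure when more than $m$ experiments are requested gives the required simulation. ∎

### Proof of Corollary 1

Let $\Psi^\star$ be the right side of (8). Choose a quantile $\psi$ with $\Pr[\Psi^\star<\psi]\le\delta\le\Pr[\Psi^\star\le\psi]$. Order an optimal design at random and condition on $\Psi^\star\le\psi$. By (13), its vectors have density at most $\binom nk/\delta$ relative to $\gamma^{\otimes k}$.

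Apply Lemma 3 to this law, with $\kappa=\log\binom nk+\log(1/\delta)$. With probability at least $1-\delta$, the first $m$ experiments of the pool synthesize $k$ experiments whose criterion is at most $\psi$. For each block, the Cauchy–Schwarz inequality gives

$$\Big(\sum_iw_iA_i\Big)^TR^{-1}\Big(\sum_iw_iA_i\Big)\preceq\sum_iA_i^TR^{-1}A_i.$$

The blocks are disjoint, so monotonicity yields $\Psi(M(\{1,\dots,m\}))\le\psi$. Finally, $\psi\le\Psi^\star$ with probability at least $1-\delta$. ∎

### Proof of Proposition 1

Put $J=2k\log(n/k)$. For fixed $\eta\in(0,1)$, the number of experiments with $A_e^2\ge2(1-\eta)\log(n/k)$ is binomial with mean $k(n/k)^{\eta-o(1)}$. It therefore exceeds $k$ with probability tending to one.

Hence, with probability tending to one, the best design has $\sum A_e^2\ge(1-o(1))J$, while the random experiments have $\sum A_e^2\le(1-\epsilon/2+o(1))J$. The first claim follows from (2).

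For the second, test $\theta=\sigma/\sqrt J$ against $\theta=-\sigma/\sqrt J$ with equal priors. The optimal error is at most $\Phi(-1)+o(1)$ for the best design, and at least $\Phi(-\sqrt{1-\epsilon/2})-o(1)$ for the random experiments. This gap does not vanish. ∎

### Proof of Theorem 3

The proof compares $V^\star$ with a deterministic value $\bar V$. It then shows that, in the second half of the greedy run, some unused experiment always makes progress toward $\bar V$.

After rescaling, we may assume $R_\theta=I$ and $\sigma=1$. Write $a_e=A_e^T\sim\mu=N(0,\Sigma)$. Let $A_{\mathcal S}$ have rows $a_e^T$, $e\in\mathcal S$, and put $B_{\mathcal S}=(I+A_{\mathcal S}^TA_{\mathcal S})^{-1}$. Then $V(\mathcal S)=\operatorname{Tr}(HB_{\mathcal S}H^T)$, and adding a vector $a$ reduces $V$ by

$$\Delta_{\mathcal S}(a)=\frac{\|HB_{\mathcal S}a\|^2}{1+a^TB_{\mathcal S}a}. \tag{14}$$

Since $V(\mathcal G_h)$ is nonincreasing, we may shrink $\ell$ by a constant factor. We thus assume that $\ell$ is even, $\ell\log(en/\ell)\le n/384$, and $\ell\ge C_2NL$, where $N=C_1kL$ and $C_1,C_2$ are large universal constants. Define $\tau>0$ and the associated quantities by

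$$P=(I+\tau\Sigma)^{-1},\qquad\tau+\operatorname{Tr}(\tau\Sigma P)=N,\qquad\lambda=N/\tau\ge1,\qquad\bar V=\operatorname{Tr}(HPH^T).$$

Such a $\tau$ exists by continuity.

*Step 1: a lower bound on the optimum.* With probability at least $1-e^{-kL}/3$, every $A=A_{\mathcal D}$ with $\#\mathcal D=k$ satisfies

$$\frac\lambda2I\preceq I+APA^T\preceq\frac{3\lambda}2I,\qquad\|HPA^T\|_F^2\le\frac N{16}\|HP\Sigma^{1/2}\|_F^2. \tag{15}$$

To see this, fix $\mathcal D$ and a unit vector $u$. Then $\tau u^T(I+APA^T)u-N$ has the law of $\sum_it_i(\zeta_i^2-1)$, where the $\zeta_i$ are independent standard normals, $0\le t_i\le1$, and $\sum_it_i\le N$. Bernstein's inequality and a $1/4$-net bound the failure probability of the first condition by $2\cdot9^ke^{-cN}$. Gaussian concentration bounds that of the second by $e^{-N/128}$ when $N\ge64k$. A union bound over $\binom nk\le e^{kL}$ designs gives (15).

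By the matrix inversion lemma,

$$Y:=(P^{-1}+A^TA)^{-1}=P-E,\qquad E=PA^T(I+APA^T)^{-1}AP.$$

Set $b^2=\tau\|HP\Sigma^{1/2}\|_F^2$ and $\epsilon=\operatorname{Tr}(HEH^T)$. Then (15) gives $\epsilon\le b^2/8$. Since $0\preceq E\preceq P$, we also have $\tau E\Sigma E\preceq EP^{-1}E\preceq E$. Finally, $B_{\mathcal D}=(Y^{-1}-\tau\Sigma)^{-1}\succeq Y+\tau Y\Sigma Y$. Consequently,

$$V(\mathcal D)\ge\bar V-\epsilon+\tau\|H(P-E)\Sigma^{1/2}\|_F^2\ge\bar V-\epsilon+(b-\sqrt\epsilon)^2\ge\bar V.$$

Thus $V^\star\ge\bar V$.

*Step 2: controlling the denominator of (14).* Let $\Omega_{\mathcal S}=\{a:a^TB_{\mathcal S}a\le12\lambda\}$, and call $\mathcal S$ *regular* if $\mu(\Omega_{\mathcal S})\ge\ell/(60n)$. Supersets of regular sets are regular. We show that, with high probability, every set $\mathcal S$ of size $\ell/2$ is regular.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $1/\tau$. Its rank satisfies $r\le2N$, and $I-\Pi\preceq2P$. Form the matrix with columns $(a_e,u_e)$, $e\in\mathcal S$, where the $u_e$ are orthonormal. By the diagonal entries in (15), its squared Frobenius distance from rank $r$ is at most

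$$\sum_{e\in\mathcal S}(1+2a_e^TPa_e)\le3\lambda\,\#\mathcal S.$$

Guruswami and Sinop [23] show that, for $s\ge r$, projecting a matrix onto the span of some $s$ of its columns has squared Frobenius error at most $(s+1)/(s+1-r)$ times the best rank-$r$ error. Take $s=2r$ and call the selected set $\mathcal T$, with $\mathcal T=\emptyset$ if $r=0$. A column $e\notin\mathcal T$ has squared distance $1+a_e^TB_{\mathcal T}a_e$ from this span. Hence

$$\sum_{e\in\mathcal S\setminus\mathcal T}a_e^TB_{\mathcal T}a_e\le6\lambda\,\#\mathcal S.$$

At least $\ell/4-2r\ge\ell/8$ experiments outside $\mathcal T$ therefore lie in $\Omega_{\mathcal T}$.

Now fix any $\mathcal T$ of size $2r$ and condition on its vectors. If it is not regular, the probability that so many other experiments lie in $\Omega_{\mathcal T}$ is at most $(8e/60)^{\ell/8}\le e^{-\ell/8}$. There are at most $e^{4NL}$ such sets. So, except with probability $e^{4NL-\ell/8}$, the selected $\mathcal T$ is regular for every $\mathcal S$, and then $\mathcal S$ is regular too.

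*Step 3: progress from a regular set.* Fix a regular $\mathcal S$, and write $B=B_{\mathcal S}$ and $W=\Sigma^{1/2}B\Sigma^{1/2}\preceq\Sigma$. Decompose a fresh $a\sim\mu$ as $a'+z$, where the summands are independent centered Gaussians and $z$ has covariance $\Sigma^{1/2}(I+\tau W)^{-1}\Sigma^{1/2}\preceq\Sigma$. Then

$$\mathbb E\,z^TBz=\operatorname{Tr}\big[W(I+\tau W)^{-1}\big]\le\operatorname{Tr}(\Sigma P)\le\lambda,$$

and the matrix inversion lemma gives

$$\mathbb E\|HBz\|^2=\frac1\tau\operatorname{Tr}\Big(H\big[B-(B^{-1}+\tau\Sigma)^{-1}\big]H^T\Big)\ge\frac{V(\mathcal S)-\bar V}\tau.$$

A PSD quadratic form in centered Gaussians is at least half its mean with probability at least $1/12$, by the Paley–Zygmund inequality. Together with Markov's inequality, this shows that

$$\|HBz\|^2\ge\frac{V(\mathcal S)-\bar V}{2\tau}\quad\text{and}\quad z^TBz\le24\lambda$$

hold simultaneously with probability at least $1/24$. This event is invariant under $z\mapsto-z$. Conditionally on it and on $a'$, we therefore have $\|HBa\|\ge\|HBz\|$ with probability at least $1/2$.

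It remains to control $a'$. For a closed symmetric convex set $\Omega$ with $\mu(\Omega)=2\Phi(s)-1$, the S-inequality [24] states that $\mu(t\Omega)\ge2\Phi(ts)-1$ for $t\ge1$. Combining this with Anderson's inequality gives

$$\Pr[a'\in t\Omega_{\mathcal S}]\ge\mu(t\Omega_{\mathcal S})\ge\tfrac12\min\{1,t\ell/(60n)\}.$$

On all these events, $1+a^TBa\le1+24t^2\lambda+48\lambda\le73t^2\lambda$. Hence

$$\Pr\Big[\Delta_{\mathcal S}(a)\ge\frac{V(\mathcal S)-\bar V}{146t^2N}\Big]\ge\frac1{96}\min\Big\{1,\frac{t\ell}{60n}\Big\}. \tag{16}$$

Take $t=23040L$. Fix $\mathcal S$ with $\#\mathcal S\le\ell$ and condition on its vectors. At least $n/2$ independent experiments remain. If $\mathcal S$ is regular, the probability that none attains the gain in (16) is at most

$$\exp\big(-\min\{n/192,\ 2\ell L\}\big)\le(en/\ell)^{-2\ell}.$$

There are at most $(en/\ell)^\ell$ sets of size at most $\ell$. Thus, except with probability $e^{-\ell}$, each regular one has an unused experiment attaining that gain.

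*Conclusion.* The three failure probabilities sum to at most $e^{-kL}$. Outside these events, $\mathcal G_h$ is regular for all $h\ge\ell/2$. Steps 1 and 3 then give

$$V(\mathcal G_\ell)-V^\star\le\exp\Big(-\frac\ell{292t^2N}\Big)\big(V(\mathcal G_{\ell/2})-V^\star\big)_+, \tag{17}$$

where $t^2N=O(kL^3)$. Since $V(\mathcal G_{\ell/2})\le V(\emptyset)$, this proves the first bound in (9).

For the second, take $\mathcal S=\mathcal G_{\ell/2}$ and $\beta=\lambda_{\max}(W)$. If $\beta>0$, regularity implies

$$\frac\ell{60n}\le\mu(\Omega_{\mathcal S})\le\Pr[\beta\zeta^2\le12\lambda]\le\sqrt{12\lambda/\beta},$$

where $\zeta$ is standard normal. In all cases, therefore, $\tau\beta\le43200Nn^2/\ell^2\le n^2$. Since $\Sigma\preceq\beta B^{-1}$ and $I\preceq B^{-1}$, we obtain $B\preceq(1+n^2)P$. It follows that $V(\mathcal G_{\ell/2})\le(1+n^2)\bar V\le(1+n^2)V^\star$. Substituting in (17) completes the proof. ∎
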